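\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{\bf On the boundary controllability of some parabolic systems with non-diagonalizable diffusion matrix in any space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duprez, Gonz\'alez-Burgos and Souza characterized the controllability, by one boundary control, of a one-dimensional system of $n$ parabolic equations whose diffusion matrix is a Jordan block and whose coupling matrix has a single entry $\alpha$, in its lower left corner. They assume that $n$ is odd if $\alpha>0$. Under this parity assumption, we extend their theorem to any space dimension. If $\alpha\neq0$ and $n\notin\{2,4\}$, null controllability is equivalent to the Fattorini--Hautus test on every smooth bounded domain, from every nonempty open part of the boundary and at every time. The test fails only for a locally finite set of values of $\alpha$. If $\alpha=0$ or $n\in\{2,4\}$, we reach the same conclusion when the wave equation is observable from the control region, or when the boundary is analytic and the control region meets each of its components. For even $n\geq4$, the equivalence fails in a ball for a residual set of $\alpha>0$. The proof replaces the moment method by holomorphic weights which separate asymptotically tangent branches of the spectrum.
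\end{abstract}

\section{Introduction and main results}

Let $\Omega\subset\R^N$ ($N\geq1$) be a bounded connected open set of class $\mathcal C^\infty$, with outward unit normal $\nu$, and let $\Gamma$ be a nonempty relatively open subset of $\partial\Omega$. The norms of $L^2(\Omega)$ and $L^2(\Gamma)$, for scalar or vector functions, are written $\|\cdot\|$ and $\|\cdot\|_\Gamma$. We call $\Sigma$ the set of Dirichlet eigenvalues of $-\Delta$ and $E_\mu$ the eigenspace of $\mu\in\Sigma$. A star denotes the adjoint, and $e_1,\dots,e_n$ is the canonical basis of $\R^n$, $n\geq2$.

We are interested in the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-D\Delta y+Ay=0&\hbox{in }(0,T)\times\Omega,\\
y=B1_\Gamma v&\hbox{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y^0&\hbox{in }\Omega,
\end{array}\right.
\end{equation}
with $D,A\in\mathcal L(\R^n)$ and $B\in\mathcal L(\R^m;\R^n)$. \emph{Throughout the paper, the eigenvalues of $D$ are real and positive.} For $y^0\in H^{-1}(\Omega;\R^n)$ and $v\in L^2((0,T)\times\Gamma;\R^m)$, the solution is defined by transposition and belongs to $\mathcal C^0([0,T];H^{-1}(\Omega;\R^n))$. System \eqref{sys} is called
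\begin{itemize}
\item \emph{approximately controllable} at time $T$ if, for every $y^0$, the reachable states $y(T,\cdot)$ are dense in $H^{-1}(\Omega;\R^n)$;
\item \emph{null controllable} at time $T$ if, for every $y^0$, some control gives $y(T,\cdot)=0$.
\end{itemize}
On $H^2\cap H^1_0(\Omega;\C^n)$, set $L^\star:=-D^\star\Delta+A^\star$ and $\Ob\Phi:=B^\star D^\star\partial_\nu\Phi|_\Gamma$. Approximate controllability is equivalent \cite{Fat,Oli} to the Fattorini--Hautus test
\begin{equation}\tag{F}\label{F}
\lambda\in\C,\quad L^\star\Phi=\lambda\Phi,\quad \Ob\Phi=0\quad\Longrightarrow\quad\Phi=0.
\end{equation}
The heat equation is null controllable for all $\Omega$, $\Gamma$ and $T$ \cite{LR,FI}. For systems with $m<n$, the known results depend strongly on the dimension.

\paragraph{Diagonalizable diffusion matrices:}
With distributed controls, a Kalman condition at each $\mu\in\Sigma$ characterizes null controllability in any dimension \cite{ABDG}. With boundary controls and $N=1$, the moment method settles the case $D=I_n$ \cite{FGT10,ABGT11}. For other matrices, the condensation of eigenvalues may produce a minimal time \cite{ABGT14}; see \cite{BBM,BM} for general formulas. For $N\geq2$, boundary null controllability has been obtained under geometric control conditions, through systems of wave equations \cite{AL,Ala}, and in cylinders, through the one-dimensional problem \cite{BBGO}.

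\paragraph{Non-diagonalizable diffusion matrices:}
The distributed problem was solved in \cite{FGT15} for Jordan blocks of size at most four and in \cite{LZ} in general. Measurable control sets and time-dependent matrices were recently treated in \cite{CL} and \cite{ALL}. The closest work to ours is that of Duprez, Gonz\'alez-Burgos and Souza \cite{DGS}, who study \eqref{sys} for $\Omega=(0,\pi)$, $\Gamma=\{0\}$ and
\begin{equation}\label{DAB}
D=\begin{bmatrix}d&1&&\\&\ddots&\ddots&\\&&d&1\\&&&d\end{bmatrix},\qquad A=\alpha\,e_ne_1^\star,\qquad B=e_n .
\end{equation}
They assume that $d\geq1$ and that $n$ is odd if $\alpha>0$. Their Theorem~1.1 says that null controllability then holds if and only if the eigenvalues of $L^\star$ are geometrically simple and, for odd $n$ and $\alpha<0$, the number $\sqrt{|\alpha|}/d^{n/2}$ is not an integer. The proof uses biorthogonal families to the exponentials $e^{-\lambda t}$, $\lambda\in\sigma(L^\star)$. By Weyl's law and M\"untz's theorem, such families do not exist in general when $N\geq2$.

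\medskip
Our goal is to remove the restriction $N=1$ from that theorem. For a few values of the parameters we need one of two geometric conditions:
\begin{itemize}
\item[(W)] There are $S,C>0$ such that the finite energy solutions of $w_{ss}=\Delta w$, $w|_{\partial\Omega}=0$, satisfy $\|\nabla w(0)\|^2+\|w_s(0)\|^2\leq C\int_0^S\|\partial_\nu w\|_\Gamma^2\,ds$.
\item[(A)] $\partial\Omega$ is real analytic and $\Gamma$ meets each of its connected components.
\end{itemize}
Condition (W) holds if $N=1$, if $\Gamma=\partial\Omega$ \cite{Lio}, and under the geometric control condition of \cite{BLR}. For $\lambda\in\C$, let
$$
\Sigma(\lambda):=\{\mu\in\Sigma:\ (\lambda-d\mu)^n=\alpha\mu^{n-1}\}.
$$
Our main result is the following.

\begin{theorem}\label{main}
Let $D,A,B$ be given by \eqref{DAB}, with $d>0$ and $\alpha\in\R$, and let $n$ be odd if $\alpha>0$. Assume that
\begin{itemize}
\item[a)] $\alpha\neq0$ and $n\notin\{2,4\}$, with $N$, $\Omega$ and $\Gamma$ arbitrary; or
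\item[b)] one of the conditions {\rm(W)}, {\rm(A)} holds.
\end{itemize}
Then, for any $T>0$, the null and the approximate controllability of \eqref{sys} at time $T$ are both equivalent to
\begin{equation}\label{cond}
\left\{\begin{array}{l}
\alpha\neq(-d)^n\mu\ \hbox{ for all }\mu\in\Sigma,\\[2pt]
\hbox{for all }\lambda\in\C,\hbox{ the spaces }\{\partial_\nu\phi|_\Gamma:\phi\in E_\mu\},\ \mu\in\Sigma(\lambda),\hbox{ are in direct sum.}
\end{array}\right.
\end{equation}
Condition \eqref{cond} holds for $\alpha=0$. In any bounded set, it fails for only finitely many of the values of $\alpha$ allowed above. When it holds, there are null controls such that
\begin{equation}\label{cost}
\|v\|_{L^2((0,T)\times\Gamma)}\leq\exp(CT^{-\kappa})\,\|y^0\|_{H^{-1}(\Omega)},\qquad 0<T\leq1,
\end{equation}
with $C$ independent of $T$ and $y^0$. In case a), $\kappa=\frac{n+2}{n-2}$ for odd $n$ and $\kappa=\frac{n+4}{n-4}$ for even $n$. In case b), $\kappa$ is any number larger than $1$.
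\end{theorem}

\begin{remark}
Some comments are in order.
\begin{itemize}
\item For $\Omega=(0,\pi)$ and $\Gamma=\{0\}$, condition (W) holds, $\Sigma=\{k^2:k\geq1\}$, and the second line of \eqref{cond} means that the eigenvalues of $L^\star$ are geometrically simple. Hence Theorem~\ref{main} contains both items of \cite[Theorem~1.1]{DGS}.
\item The principal novelty is case a), where one scalar control on an arbitrarily small part of the boundary of an arbitrary smooth domain drives $n$ equations to rest. We know of no earlier result of this kind for a non-diagonalizable diffusion matrix. The subcase $\alpha=0$ under (W) is close to the results on cascade systems in \cite{Ala} and is included for completeness.
\item We do not decide whether (W) and (A) can be dropped when $\alpha=0$ or $n\in\{2,4\}$, nor whether the exponents $\kappa$ of case a) are optimal.
\end{itemize}
\end{remark}

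Theorem~\ref{main} follows from a result on general matrices. By Puiseux's theorem, for large $\mu>0$ the eigenvalues of $\mu D+A$, repeated according to their algebraic multiplicity, can be written
\begin{equation}\label{puiseux}
\lambda_j(\mu)=\mu f_j(\mu^{-1/k}),\qquad 1\leq j\leq n.
\end{equation}
Here $k\geq1$ is an integer, $f_j$ is holomorphic near $0$, and $d_j:=f_j(0)$ is an eigenvalue of $D$. Given $\gamma\in(0,1)$, we say that these \emph{branches are $\gamma$-separated} if there are $c,\mu_*>0$ such that
\begin{equation}\label{sep}
|\lambda_j(\mu)-\lambda_l(\mu')|\geq c\mu^\gamma\qquad\hbox{for all real }\mu,\mu'\geq\mu_*\hbox{ and all }j\neq l.
\end{equation}
This property involves neither $\Omega$ nor $\Gamma$.

\begin{theorem}\label{general}
Let the eigenvalues of $D$ be real and positive, and assume one of the following:
\begin{itemize}
\item[i)] the branches are $\gamma$-separated with $\gamma\in(1/2,1)$, and $\kappa=\frac{3-2\gamma}{2\gamma-1}$;
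\item[ii)] the branches are $\gamma$-separated with $\gamma\in(0,1)$, {\rm(W)} or {\rm(A)} holds, and $\kappa>\max\{1,\frac{1-\gamma}{\gamma}\}$;
\item[iii)] $D$ has only one eigenvalue, $A$ is a multiple of $I_n$, {\rm(W)} or {\rm(A)} holds, and $\kappa>1$.
\end{itemize}
Then, for any $B$ and any $T>0$, the null and the approximate controllability of \eqref{sys} at time $T$ are both equivalent to \eqref{F}. If \eqref{F} holds, there are null controls satisfying \eqref{cost}.
\end{theorem}

In particular, for odd $n$ the special form of $A$ and $B$ in \eqref{DAB} is not needed.

\begin{corollary}\label{cor}
Let $n\geq3$ be odd, let $D$ be as in \eqref{DAB} with $d>0$, and let $A$ be any real matrix whose lower left entry is not zero. For all $B$, $\Omega$, $\Gamma$ and $T>0$, system \eqref{sys} is null controllable at time $T$ if and only if \eqref{F} holds.
\end{corollary}

It is suggested in \cite[Remark~1.4]{DGS} that a minimal time could appear when $n$ is even and $\alpha>0$. Our last result confirms this for $n\geq4$, so the parity assumption of Theorem~\ref{main} cannot be removed.

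\begin{theorem}\label{negative}
Let $\Omega$ be the unit ball of $\R^N$, $N\geq1$, and let $\Gamma$ be arbitrary, possibly equal to $\partial\Omega$. Let $D,A,B$ be given by \eqref{DAB}, with $d>0$ and $n\geq4$ even. For all $\alpha$ in a dense $G_\delta$ subset of $(0,\infty)$, system \eqref{sys} is approximately controllable at every time and null controllable at no time.
\end{theorem}

Let us describe the main idea. The arguments of all the branches tend to zero, so no sector separates them, and we do not try to isolate a prescribed one. Let $\psi_j$ be the inverse function of $\lambda_j$. For real $\tau_j$, the weight $e^{-i\tau_j\psi_j(z)}$ has modulus one on the $j$-th branch, while on any other branch its modulus is strictly monotone in $\tau_j$. A volume count then provides a product of such weights for which \emph{some} branch dominates all the others, and a scalar observability inequality can be applied to that branch. At frequency $r$, the scalar inequality loses $e^{C\sqrt r}$, and the weight needed to compensate this loss has size $\exp(Cr^{3/2-\gamma})$. Dissipation absorbs it when $\gamma>1/2$. We conclude by the Lebeau--Robbiano method \cite{LR}, in the form given by Miller \cite{Mil10}.

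Section~\ref{s2} contains the spectral analysis and the scalar inequalities. Theorems~\ref{general} and~\ref{main} and Corollary~\ref{cor} are proved in Section~\ref{s3}, and Theorem~\ref{negative} in Section~\ref{s4}.

\section{Preliminaries}\label{s2}

The letters $c$, $C$, $q$ denote positive constants that may change from line to line. They depend only on $\Omega$, $\Gamma$, the matrices and the exponents $\gamma,\kappa$. For a scalar or vector function $f$, we write $f_\mu$ for its componentwise orthogonal projection on $E_\mu$. Given an interval $I$, we write $f\in X_I$ if $f_\mu=0$ for all $\mu\notin I$. We shall use the standard bounds
\begin{equation}\label{weyl}
\#(\Sigma\cap[0,r])\leq Cr^{N/2},\qquad \|\partial_\nu f\|_{\partial\Omega}\leq C\|\Delta f\|\quad(f\in H^2\cap H^1_0).
\end{equation}

\subsection{The adjoint system}\label{s21}

Set $L_\mu:=\mu D^\star+A^\star$, so that $(L^\star f)_\mu=L_\mu f_\mu$. This matrix has the same eigenvalues as $\mu D+A$. For $\varphi^0\in H^1_0(\Omega;\C^n)$, let $\varphi(t):=e^{-tL^\star}\varphi^0$. By duality, system \eqref{sys} is null controllable at time $T$, with controls of norm at most $C_T\|y^0\|_{H^{-1}}$, if and only if
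\begin{equation}\label{obs}
\|\nabla\varphi(T)\|^2\leq C_T^2\int_0^T\|\Ob\varphi(t)\|_\Gamma^2\,dt\qquad\hbox{for all }\varphi^0.
\end{equation}
It is approximately controllable at time $T$ if and only if $\Ob\varphi=0$ on $(0,T)$ implies $\varphi^0=0$. Complex data are allowed here because the matrices are real.

Fix $\theta\in(1/2,1)$; in Section~\ref{s3} it will be $\kappa/(1+\kappa)$. Let
$$
U:=\{z\in\C\setminus\{0\}:\ |\arg(-z)|<\pi/(2\theta)\}.
$$
For a real invertible matrix $Q$ and $a\geq0$, the change $(y,v)\mapsto(e^{-at}Qy,e^{-at}v)$ replaces $(D,A,B)$ by $(QDQ^{-1},QAQ^{-1}+aI_n,QB)$. It affects neither the hypotheses nor the conclusions of Theorem~\ref{general}. Choose $Q$ so that $D$ becomes triangular with small off-diagonal entries, hence coercive. Since $\overline U\cap[0,\infty)=\{0\}$, homogeneity and compactness give
$$
|(\mu D^\star+a-z)^{-1}|\leq C/(\mu+a+|z|)\qquad(\mu>0,\ a\geq0,\ z\in\overline U).
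$$
Taking $a$ large and using a Neumann series, we may therefore assume that, for some $\beta>0$,
\begin{equation}\label{norm}
\Re(L_\mu\xi,\xi)\geq\beta\mu|\xi|^2,\qquad |(L_\mu-z)^{-1}|\leq C/\mu\qquad(\mu>0,\ \xi\in\C^n,\ z\in\overline U).
\end{equation}
This normalization is in force in the present subsection and in Sections~\ref{s31}--\ref{s33}.

With $b:=1+|D|+|A|/\min\Sigma$, we get, for $\mu\in\Sigma$ and $t\geq0$,
\begin{equation}\label{basic}
\begin{gathered}
|e^{-tL_\mu}|\leq e^{-\beta\mu t},\qquad \beta\mu\leq\Re\lambda\leq|\lambda|\leq b\mu\quad\hbox{if }\lambda\in\sigma(L_\mu),\\
|(L_\mu-z)^{-1}|\leq2/(\beta\mu)\quad\hbox{if }|z|\leq\beta\mu/2.
\end{gathered}
\end{equation}
Thus $\sigma(L^\star)=\bigcup_{\mu\in\Sigma}\sigma(L_\mu)$ is locally finite. By \eqref{weyl},
$$
R(z):=\Ob(L^\star-z)^{-1}
$$
is holomorphic outside $\sigma(L^\star)$, with values in the bounded operators from $L^2(\Omega;\C^n)$ to $L^2(\Gamma;\C^m)$. By \eqref{norm}, it is uniformly bounded on $\overline U$.

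The next lemma collects classical consequences of the test; compare \cite{Fat,Oli} and \cite{ABDG,LZ}.

\begin{lemma}\label{lemF}
Assume \eqref{F}.
\begin{itemize}
\item[a)] If $f\in L^2(\Omega;\C^n)$ and $R(z)f=0$ for all $z\in(-1,0)$, then $f=0$.
\item[b)] System \eqref{sys} is approximately controllable at every time.
\item[c)] $|\xi|\leq C\mu^q\sum_{k=0}^{n-1}|B^\star D^\star L_\mu^k\xi|$ for all $\mu\in\Sigma$ and $\xi\in\C^n$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By analytic continuation, $R(z)f=0$ outside $\sigma(L^\star)$. Let $\Pi_\lambda$ be the Riesz projection of an eigenvalue $\lambda$. Integrating $(z-\lambda)^kR(z)f$ around $\lambda$ gives $\Ob(L^\star-\lambda)^k\Pi_\lambda f=0$ for all $k\geq0$. If $\Pi_\lambda f\neq0$, the last nonzero vector $(L^\star-\lambda)^k\Pi_\lambda f$ contradicts \eqref{F}. Hence $f_\mu=\sum_{\lambda\in\sigma(L_\mu)}(\Pi_\lambda f)_\mu=0$ for all $\mu$.

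b) The semigroup is analytic. If $\Ob\varphi$ vanishes on $(0,T)$, it therefore vanishes on $(0,\infty)$, and $R(z)\varphi^0=\int_0^\infty e^{zt}\Ob\varphi(t)\,dt=0$ for $z<0$. Now apply a).

c) By \eqref{F}, no eigenvector of $L_\mu$, $\mu\in\Sigma$, lies in $\ker B^\star D^\star$. By the Hautus lemma, the quadratic form $\xi\mapsto\sum_{k<n}|B^\star D^\star L_\mu^k\xi|^2$ is positive definite. Its determinant is a polynomial in $\mu$ without zeros in $\Sigma$, so it has a positive lower bound on $\Sigma$. Since the entries are polynomials in $\mu$, the least eigenvalue is at least $c\mu^{-q}$.
\end{proof}

\subsection{Spectral analysis}

We first express the separation of the branches in terms of their inverse functions. Powers and logarithms take their principal values.

\begin{lemma}\label{inverse}
Let the branches be $\gamma$-separated. There are $r_*>0$ and functions $\psi_1,\dots,\psi_n$, holomorphic in $\{|z|>r_*\}\setminus(-\infty,0]$, such that $|\psi_j(z)|\leq C|z|$ and, for all large real $\mu$,
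$$
\psi_j(\lambda_j(\mu))=\mu,\qquad |\Im\psi_j(\lambda_l(\mu))|\geq c\mu^\gamma\quad(l\neq j).
$$
For large $\mu$, the sign of $\Im\psi_j(\lambda_l(\mu))$ depends only on $(j,l)$.
\end{lemma}

\begin{proof}
By \eqref{puiseux}, $\lambda_j(\mu)^{-1/k}=\tilde f_j(\mu^{-1/k})$, where $\tilde f_j(u):=uf_j(u)^{-1/k}$ is biholomorphic near $0$. Set $\psi_j(z):=[\tilde f_j^{-1}(z^{-1/k})]^{-k}$. Then $\psi_j(\lambda_j(\mu))=\mu$, and $\psi_j(z)/z$ is a holomorphic function of $z^{-1/k}$, equal to $1/d_j$ at the origin. In particular, $\psi_j(z)/z$ and $\psi_j'(z)$ tend to $1/d_j$ as $|z|\to\infty$.

For $l\neq j$, put $z=\lambda_l(\mu)$, $\mu'=\Re\psi_j(z)$ and $z'=\lambda_j(\mu')$. As $\mu\to\infty$, we have $\mu'\sim d_l\mu/d_j$, and both $z$ and $z'$ equal $(d_l+o(1))\mu$. Integrating $\psi_j'$ on $[z',z]$ and using \eqref{sep}, we obtain
$$
|\Im\psi_j(z)|=|\psi_j(z)-\psi_j(z')|\geq|z-z'|/(2d_j)\geq c\mu^\gamma .
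$$
The sign is constant by continuity.
\end{proof}

We now turn to the matrices \eqref{DAB}. Their eigenvalues and eigenvectors were computed in \cite{DGS}, and item b) below is a counterpart, for real $\mu$, of the gap estimate proved there.

\begin{proposition}\label{spec}
Let $D,A,B$ be given by \eqref{DAB}, with $d>0$.
\begin{itemize}
\item[a)] Conditions \eqref{F} and \eqref{cond} are equivalent. They hold for $\alpha=0$ and fail for at most countably many $\alpha\in\R$.
\item[b)] Let $\alpha\neq0$, and let $n$ be odd if $\alpha>0$. The branches are $\gamma$-separated, with $\gamma=1-1/n$ if $n$ is odd or $n=2$, and $\gamma=1-2/n$ otherwise. For odd $n$, this remains true for every real matrix $A$ whose lower left entry is $\alpha$.
\item[c)] The set of $\alpha$ for which \eqref{cond} fails is locally finite in $\R$ for odd $n$, and locally finite in $(-\infty,0]$ for even $n$.
\end{itemize}
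\end{proposition}

\begin{proof}
a) With $s=\lambda/\mu-d$, the equation $L_\mu\xi=\lambda\xi$ reads $\xi_{l-1}=s\xi_l$ for $2\leq l\leq n$ and $\mu s\xi_1=\alpha\xi_n$. It has a nonzero solution if and only if $\mu s^n=\alpha$, that is, $(\lambda-d\mu)^n=\alpha\mu^{n-1}$. The solutions are then the multiples of
\begin{equation}\label{V}
V(s):=(s^{n-1},\dots,s,1),\qquad\hbox{and}\qquad B^\star D^\star V(s)=d+s=\lambda/\mu.
\end{equation}
So $\ker(L^\star-\lambda)$ consists of the functions $\Phi=\sum_{\mu\in\Sigma(\lambda)}V(\lambda/\mu-d)\phi_\mu$ with $\phi_\mu\in E_\mu$, and
$$
\Ob\Phi=\lambda\sum_{\mu\in\Sigma(\lambda)}\mu^{-1}\partial_\nu\phi_\mu|_\Gamma .
$$
By unique continuation, $\phi\mapsto\partial_\nu\phi|_\Gamma$ is injective on each $E_\mu$. Hence \eqref{F} holds if and only if $\Sigma(0)=\emptyset$ and the sums in \eqref{cond} are direct. This is \eqref{cond}, and it clearly holds for $\alpha=0$.

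The second line of \eqref{cond} can fail only if $L_\mu$ and $L_{\mu'}$ have a common eigenvalue for some $\mu\neq\mu'$ in $\Sigma$. The resultant of their characteristic polynomials is a polynomial in $\alpha$ that does not vanish at $\alpha=0$. Each pair $(\mu,\mu')$ thus excludes finitely many $\alpha$.

b) Let $\zeta_1,\dots,\zeta_n$ be the $n$-th roots of $\alpha$, so that $\lambda_j(\mu)=d\mu+\zeta_j\mu^{1-1/n}$. If \eqref{sep} fails, there are $j\neq l$ and sequences $\mu,\mu'\to\infty$ along which
\begin{equation}\label{close}
\lambda_j(\mu)-\lambda_l(\mu')=o(\mu^\gamma).
\end{equation}
Then $\mu'/\mu\to1$, and the imaginary part of \eqref{close} gives $\Im\zeta_j=\Im\zeta_l$. Therefore $\zeta_l=-\overline{\zeta_j}$ and $\Re\zeta_j\neq0$. Taking $n$-th powers shows that $n$ is even. So $\alpha<0$, which forces $\Im\zeta_j\neq0$ and $n\geq4$. The real part of \eqref{close} now gives $d(\mu'-\mu)\sim2\Re\zeta_j\,\mu^{1-1/n}$. Hence the imaginary part, which is $\Im\zeta_j\,(\mu^{1-1/n}-(\mu')^{1-1/n})$, is equivalent to a nonzero multiple of $\mu^{1-2/n}$. This contradicts \eqref{close}.

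For a general $A$, let $J=D-dI_n$ and $Q_\mu=\mathrm{diag}(1,\mu^{-1/n},\dots,\mu^{-(n-1)/n})$. Then
$$
\mu^{1/n-1}Q_\mu^{-1}(\mu J+A)Q_\mu\longrightarrow J+\alpha e_ne_1^\star\qquad(\mu\to\infty),
$$
so $\lambda_j(\mu)=d\mu+(\zeta_j+o(1))\mu^{1-1/n}$. For odd $n$, the above argument uses nothing more.

c) Let $\alpha$ be as in b), and suppose that $L_\mu$ and $L_{\mu'}$ have a common eigenvalue $\lambda$, with $0<\mu'<\mu$. We claim that $\mu\leq C(n,d)|\alpha|$. The characteristic equation is homogeneous in $(\lambda,\mu,\alpha)$, so we may take $|\alpha|=1$. If $\mu$ is large, so are $|\lambda|$ and $\mu'$. By b), we then have $\lambda=\lambda_j(\mu)=\lambda_j(\mu')$ with the same $j$. This is impossible, since $\Re\lambda_j$ is eventually strictly increasing. By the claim, only finitely many elements of $\Sigma$ matter in \eqref{cond} when $\alpha$ stays bounded, and we conclude as in a).
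\end{proof}

\subsection{Scalar inequalities}

We use the boundary observability of the heat equation: for any $\Omega$ and $\Gamma$ as above,
\begin{equation}\label{heat}
\|e^{T\Delta}g\|^2\leq e^{C/T}\int_0^T\|\partial_\nu e^{t\Delta}g\|_\Gamma^2\,dt,\qquad 0<T\leq1,\quad g\in H_0^1(\Omega).
\end{equation}
See \cite{LR,FI}. The form of the constant follows from the interior estimate of \cite{FZ} by the usual extension of $\Omega$ across $\Gamma$.

\begin{lemma}\label{scalar}
Fix $0<c_0<C_0$ and set $I_r:=[c_0r,C_0r]$. The following statements hold for $r,M\geq1$ and for functions with values in $\C^m$, with constants independent of $r$ and $M$.
\begin{itemize}
\item[a)] If $g\in X_{I_r}$, then $\|g\|\leq e^{C\sqrt r}\max_{0\leq t\leq r^{-1/2}}\|\partial_\nu e^{t\Delta}g\|_\Gamma$.
\item[b)] Assume {\rm(W)}. There is $S_0>0$ such that, with $s_r:=S_0r^{-1/2}$, every polynomial $P$ of degree less than $n$ with coefficients in $X_{I_r}$ satisfies
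$$
\max_{0\leq s\leq s_r}\|P(s)\|\leq C\max_{0\leq s\leq s_r}\|\partial_\nu e^{is\Delta}P(s)\|_\Gamma .
$$
\item[c)] Assume {\rm(A)}. There is $\eta\in(0,1)$ such that $\|\partial_\nu g\|_{\partial\Omega}\leq C\|\partial_\nu g\|_\Gamma^\eta\,(e^{\sqrt M}\|g\|)^{1-\eta}$ for all $g\in X_{[0,M]}$.
\end{itemize}
\end{lemma}

\begin{proof}
It is enough to treat scalar functions.

a) Use $\|g\|\leq e^{C_0rT}\|e^{T\Delta}g\|$ and \eqref{heat} with $T=r^{-1/2}$.

b) We follow the resolvent method of \cite{BZ,Mil05}. First,
\begin{equation}\label{hautus}
\|\nabla g\|\leq C\big(\|(\Delta+\tau)g\|+\|\partial_\nu g\|_\Gamma\big),\qquad\tau\in\R,\quad g\in H^2\cap H_0^1 .
\end{equation}
For $\tau\leq0$, this follows from $\|\nabla g\|^2\leq\|(\Delta+\tau)g\|\,\|g\|$ and Poincar\'e's inequality. For $\tau>0$, write $e^{i\sqrt\tau s}g=w_0+w_1$, where $w_0$ is the free wave with the same Cauchy data. Then $w_1$ has zero Cauchy data and source $-e^{i\sqrt\tau s}(\Delta+\tau)g$. By hidden regularity \cite{Lio}, $\|\partial_\nu w_1\|_{L^2((0,S)\times\Gamma)}\leq C\|(\Delta+\tau)g\|$. Applying (W) to $w_0$ gives \eqref{hautus}.

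Fix $0\neq\chi\in\mathcal C_c^\infty(0,1)$ and let $u(s):=\chi(s/s_r)e^{is\Delta}P(s)$. We apply \eqref{hautus} to $\int e^{i\tau s}u(s)\,ds$ and use Plancherel's theorem:
$$
c_0r\int\|u\|^2ds\leq C\int\big\|(\chi(s/s_r)P(s))'\big\|^2ds+C\int\|\partial_\nu u\|_\Gamma^2\,ds .
$$
All norms on scalar polynomials of degree less than $n$ are equivalent. Rescaling and expanding $P$ in an orthonormal basis, we get
$$
\int\big\|(\chi(s/s_r)P(s))'\big\|^2ds\leq\frac{C}{s_r^2}\int\|u\|^2ds,\qquad s_r\max_{[0,s_r]}\|P\|^2\leq C\int\|u\|^2ds,
$$
with $C$ depending only on $\chi$ and $n$. For large $S_0$, the term with the derivative is absorbed, and b) follows.

c) This argument is used for measurable sets in \cite{AEWZ}. If $N=1$, then $\Gamma=\partial\Omega$ and \eqref{weyl} suffices. Let $N\geq2$. The function $\sum_\mu e^{s\sqrt\mu}g_\mu(x)$ is harmonic in $(-1,1)\times\Omega$, vanishes on the lateral boundary, and has $L^2$ norm at most $H:=2e^{\sqrt M}\|g\|$. Analytic regularity up to the boundary \cite{MN} gives $|\partial^kg|\leq C^{|k|+1}|k|!\,H$ in $\overline\Omega$ for every multi-index $k$. The function $u=\partial_\nu g$ satisfies bounds of the same form in a fixed finite analytic atlas of $\partial\Omega$.

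By \cite{Ves}, such bounds in a ball of radius $2\rho$ imply $\sup|u|\leq CH^{1-\eta}\|u\|_{L^2(E)}^\eta$ on the concentric ball of radius $\rho$. Here $E$ is any fixed subset of positive measure of the smaller ball, and $C,\eta$ are independent of $u$ and $H$. We iterate this along finitely many chains of coordinate balls that start in $\Gamma$ and cover $\partial\Omega$.
\end{proof}

\section{Boundary null controllability}\label{s3}

In Sections~\ref{s31}--\ref{s33} we work under the hypotheses of Theorem~\ref{general}, with
$$
\theta:=\kappa/(1+\kappa)\in(1/2,1)
$$
and with the normalization \eqref{norm}. Note that $\theta=3/2-\gamma$ in case i) and $\theta>1-\gamma$ in case ii).

\subsection{Separation of the branches}\label{s31}

For $r\geq1$, we consider half-annuli
\begin{equation}\label{G}
G=\{z:\ \Re z>0,\ \rho_-<|z|<\rho_+\},\qquad \rho_-\in[e^{-3}r,e^{-2}r],\quad\rho_+\in[e^2r,e^3r].
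\end{equation}
Let $Y_G$ be the span of the generalized eigenfunctions of $L^\star$ with eigenvalue in $G$. By \eqref{basic}, $Y_G\subset X_{I_r}$, with $c_0=e^{-3}/b$ and $C_0=e^3/\beta$. If $F$ is holomorphic near $\overline G$, the operator $F(L^\star)$ is well defined on the finite-dimensional space $Y_G$. The next proposition is the core of the paper.

\begin{proposition}\label{key}
Assume \eqref{F} and, in cases ii) and iii), assume {\rm(W)}. There are $r_0\geq1$ and $C>0$ with the following property. Let $r\geq r_0$, let $G$ be as in \eqref{G}, and let $f\in Y_G$ and $\varepsilon>0$ satisfy
\begin{equation}\label{hyp}
\|\Ob F(L^\star)f\|_\Gamma\leq\varepsilon\max_{\overline G}|F|\qquad\hbox{for every $F$ holomorphic near }\overline G.
\end{equation}
Then $\|f\|\leq e^{Cr^\theta}\varepsilon$.
\end{proposition}

\begin{proof}
We may assume $f\neq0$. Steps 1--3 deal with cases i) and ii).

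\smallskip
\noindent\textbf{Step 1: the weights.} By Lemma~\ref{scalar}, for large $r$ there are $\omega\geq\log r$, $s_0\geq0$ and a segment $Z\subset\{t\in\C:0\leq\Re t\leq\omega/r,\ 0\leq\Im t\leq s_0\}$ such that
\begin{equation}\label{one}
\|g\|\leq e^\omega\max_{t\in Z}\|\partial_\nu e^{t\Delta}g\|_\Gamma,\qquad g\in X_{I_r}.
\end{equation}
In case i), take $\omega=C\sqrt r$, $s_0=0$ and $Z=[0,r^{-1/2}]$. In case ii), take $\omega=\log r$, $s_0=s_r$ and $Z=i[0,s_r]$. In both cases,
\begin{equation}\label{budget}
\omega r^{1-\gamma}+rs_0\leq Cr^\theta .
\end{equation}

For large $r$ and $\mu\in I_r$, the eigenvalues $\lambda_j(\mu)$ of $L_\mu$ are simple by \eqref{sep}. Let $P_j(\mu)$ be the corresponding eigenprojections and set
$$
g_{j,\mu}:=B^\star D^\star P_j(\mu)f_\mu\in(E_\mu)^m.
$$
This function vanishes unless $\lambda_j(\mu)\in G$, and the sums below are restricted to such $\mu$. We have
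\begin{equation}\label{expand}
\Ob F(L^\star)f=\sum_{l=1}^n\partial_\nu\Big(\sum_\mu F(\lambda_l(\mu))\,g_{l,\mu}\Big)\Big|_\Gamma .
\end{equation}
The functions $\psi_j$ of Lemma~\ref{inverse} are holomorphic near $\overline G$, and $|\psi_j|\leq C_1r$ on $\overline G$. For $\tau\in\R^n$, define
$$
F_\tau(z):=\exp\Big(-i\sum_{j=1}^n\tau_j\psi_j(z)\Big),\qquad H_l(\tau):=\Big(\sum_\mu|F_\tau(\lambda_l(\mu))|^2\|g_{l,\mu}\|^2\Big)^{1/2}.
$$
Since $B^\star D^\star L_\mu^kf_\mu=\sum_l\lambda_l(\mu)^kg_{l,\mu}$, Lemma~\ref{lemF}~c) yields
\begin{equation}\label{kal}
\|f\|\leq Cr^q\max_lH_l(0).
\end{equation}
From now on we discard the indices $l$ for which all $g_{l,\mu}$ vanish. At least one index remains, and for the remaining ones $h_l:=\log H_l$ is smooth on $\R^n$.

\smallskip
\noindent\textbf{Step 2: one branch dominates.} The derivative $\partial h_l/\partial\tau_j$ is a convex combination of the numbers $\Im\psi_j(\lambda_l(\mu))$, $\mu\in I_r$. By Lemma~\ref{inverse},
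\begin{equation}\label{mono}
\frac{\partial h_j}{\partial\tau_j}=0,\qquad\frac{\partial h_l}{\partial\tau_j}\hbox{ has constant sign and modulus at least }c_1r^\gamma\quad(l\neq j).
\end{equation}
Set
$$
\Lambda:=(C_1+3)\omega,\qquad \ell:=\frac{2\Lambda}{c_1r^\gamma}+s_0,\qquad\rho:=n^2\ell .
$$
For $j\neq l$, let $\mathcal N_{jl}$ be the closed set of all $\tau\in[0,\rho]^n$ such that $|h_j(\tau)-h_l(\tau+se_j)|\leq\Lambda$ for some $s\in[0,s_0]$. By \eqref{mono}, each line parallel to $e_j$ meets $\mathcal N_{jl}$ in a set of diameter at most $\ell$. By Fubini's theorem, the union of the sets $\mathcal N_{jl}$ has measure at most $n(n-1)\ell\rho^{n-1}<\rho^n$.

Fix $\tau\in[0,\rho]^n$ outside this union, and choose $j$ for which $h_j(\tau)$ is largest. For $l\neq j$, the continuous function $s\mapsto h_j(\tau)-h_l(\tau+se_j)$ is nonnegative at $s=0$ and avoids $[-\Lambda,\Lambda]$ on $[0,s_0]$. Therefore
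\begin{equation}\label{dom}
H_l(\tau+se_j)\leq e^{-\Lambda}H_j(\tau),\qquad l\neq j,\quad0\leq s\leq s_0 .
\end{equation}
Moreover, $r\rho\leq Cr^\theta$ by \eqref{budget}, so that $e^{-Cr^\theta}\leq|F_\tau|\leq e^{Cr^\theta}$ on $\overline G$.

\smallskip
\noindent\textbf{Step 3: observation of that branch.} Let $g:=\sum_\mu F_\tau(\lambda_j(\mu))g_{j,\mu}$. By orthogonality, $\|g\|=H_j(\tau)$. For $t\in Z$, consider
$$
F:=F_\tau e^{-t\psi_j}=F_{\tau+(\Im t)e_j}\,e^{-(\Re t)\psi_j}.
$$
On $\overline G$, the last factor has modulus at most $e^{C_1\omega}$, and $|F|\leq e^{Cr^\theta}$. Since $\psi_j(\lambda_j(\mu))=\mu$, the term $l=j$ in \eqref{expand} is $\partial_\nu e^{t\Delta}g$. By \eqref{weyl} and \eqref{dom}, each other term has norm at most
$$
Cr\,e^{C_1\omega}H_l(\tau+(\Im t)e_j)\leq Cr\,e^{-3\omega}H_j(\tau).
$$
Thus \eqref{one} and \eqref{hyp} give
$$
H_j(\tau)\leq e^{Cr^\theta}\varepsilon+Cr\,e^{-2\omega}H_j(\tau).
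$$
As $\omega\geq\log r$, the last term is absorbed for large $r$. Finally, $H_l(0)\leq e^{Cr^\theta}H_l(\tau)\leq e^{Cr^\theta}H_j(\tau)$ for all $l$, and \eqref{kal} gives the result.

\smallskip
\noindent\textbf{Step 4: case iii).} Here $D=dI_n+J$ with $J^n=0$, and $A=aI_n$. For $s\in[0,s_r]$, the function $F(z)=e^{-is(z-a)/d}$ is bounded by $e^{C\sqrt r}$ on $\overline G$, and
$$
\Ob F(L^\star)f=\partial_\nu e^{is\Delta}P(s)|_\Gamma,\qquad P(s):=\sum_{k=0}^{n-1}\frac{(is/d)^k}{k!}\,B^\star D^\star(J^\star\Delta)^kf .
$$
By \eqref{hyp} and Lemma~\ref{scalar}~b), $\|P\|\leq e^{C\sqrt r}\varepsilon$ on $[0,s_r]$. By interpolation at $n$ equally spaced points, the coefficients of $P$ have norm at most $Cr^qe^{C\sqrt r}\varepsilon$. Since $L_\mu=(d\mu+a)I_n+\mu J^\star$, Lemma~\ref{lemF}~c) gives $\|f\|\leq Cr^q\sum_{k<n}\|B^\star D^\star(J^\star\Delta)^kf\|$. This completes the proof, because $\theta>1/2$.
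\end{proof}

\subsection{Observability of finite sums of eigenfunctions}\label{s32}

\begin{proposition}\label{low}
Assume \eqref{F}. There is $K\geq1$ such that, for all $M\geq1$ and $\varphi^0\in X_{[0,M]}$,
\begin{equation}\label{lowobs}
\|\varphi^0\|^2\leq e^{2KM^\theta}\int_0^{KM^{\theta-1}}\|\Ob\varphi(t)\|_\Gamma^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1--4 we assume that we are in case i) or that (W) holds. Let $K,M\geq1$ and $t_0:=KM^{\theta-1}$, and suppose that
\begin{equation}\label{bad}
\varphi^0\in X_{[0,M]},\qquad\|\varphi^0\|=1,\qquad\int_0^{t_0}\|\Ob\varphi\|_\Gamma^2\,dt\leq e^{-2KM^\theta}.
\end{equation}
We shall see that this is impossible for large $K$. The constants in Steps 1--3 are independent of $K$, $M$ and $\varphi^0$.

\smallskip
\noindent\textbf{Step 1: the Laplace transform is small.} Let $b_0:=e^3b$. We claim that
\begin{equation}\label{small}
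\|R(z)\varphi^0\|_\Gamma\leq Ce^{-cK|z|^\theta}\qquad\hbox{if }\Re z\leq0,\ |z|\leq b_0M.
\end{equation}
Recall that $R$ is bounded on $\overline U$. The identity
$$
R(z)\varphi^0=\int_0^{t_0}e^{zt}\Ob\varphi(t)\,dt+e^{zt_0}R(z)\varphi(t_0)
$$
and \eqref{bad} give $\|R(z)\varphi^0\|_\Gamma\leq Ce^{-KM^\theta}$ for $\Re z\leq-M$.

The map $w=(-z/(2b_0M))^\theta$ sends $U\cap\{|z|<2b_0M\}$ conformally onto the half-disc $\{|w|<1,\ \Re w>0\}$. The arc $\{|w|=1,\ |\arg w|\leq\pi/6\}$ corresponds to points with $\Re z\leq-M$. By reflection, the harmonic measure of this arc is
$$
u(w)=\frac{1-|w|^2}{2\pi}\int_{-\pi/6}^{\pi/6}\frac{4\,\Re w\,\cos s}{|w-e^{is}|^2\,|w+e^{-is}|^2}\,ds ,
$$
so $u(w)\geq c\,\Re w$ for $|w|\leq2^{-\theta}$. The two-constants theorem, applied to the subharmonic function $\log\|R(z)\varphi^0\|_\Gamma$, yields $\|R(z)\varphi^0\|_\Gamma\leq C\exp(-KM^\theta u(w))$. If $\Re z\leq0$, then $\Re w\geq\cos(\theta\pi/2)|w|$. This proves \eqref{small}.

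\smallskip
\noindent\textbf{Step 2: localization at frequency $r$.} Let $r_0\leq r\leq bM$. By \eqref{weyl}, the matrices $L_\mu$ with $\mu\in\Sigma$, $\mu\leq2e^3r/\beta$, have at most $Cr^{N/2}$ eigenvalues altogether. We can thus choose $\rho_\pm$ in \eqref{G} at distance at least $cr^{1-N/2}$ from the moduli of all these eigenvalues. Using Cramer's rule for these matrices and \eqref{basic} for the others, we get $\|R(z)\varphi^0\|_\Gamma\leq Cr^q$ on the two circular arcs of $\partial G$. On the two segments of $\partial G$, which lie on the imaginary axis, \eqref{small} gives
$$
\|R(z)\varphi^0\|_\Gamma\leq Ce^{-4p},\qquad p:=c_2Kr^\theta,
$$
for some constant $c_2>0$. Define
$$
W(z):=\exp\big(-p\,(\log(z/r))^2\big),\qquad\hbox{so that}\qquad|W(z)|=\exp\big(p(\arg z)^2-p(\log|z/r|)^2\big).
$$
Since $\pi^2/4<3$, we have $|W|\leq e^{3p}$ on the segments and $|W|\leq e^{-p}$ on the arcs.

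Let $\Pi_G$ be the Riesz projection of $L^\star$ onto $Y_G$, and set $f:=W(L^\star)\Pi_G\varphi^0$. For $F$ holomorphic near $\overline G$,
$$
\Ob F(L^\star)f=-\frac1{2\pi i}\int_{\partial G}F(z)W(z)R(z)\varphi^0\,dz .
$$
So \eqref{hyp} holds with $\varepsilon=Cr^qe^{-p}$, and Proposition~\ref{key} gives
\begin{equation}\label{fsmall}
\|f\|\leq e^{Cr^\theta-p}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: large eigenvalues.} Fix $\delta\in(0,1/4]$ so that the closed discs of center $d$ and radius $\delta d$, $d\in\sigma(D)$, are disjoint. Since $L_\mu/\mu\to D^\star$, there is $\mu_0\geq1$ such that, for $\mu\geq\mu_0$, the spectrum of $L_\mu$ lies in the discs $|z-d\mu|<\delta d\mu$, and $|(z-L_\mu)^{-1}|\leq C/\mu$ on their boundaries. We also require $d\mu_0\geq r_0$ for all $d\in\sigma(D)$. The Riesz projections $\Pi_{d,\mu}$ of $L_\mu$ for these discs add up to $I_n$.

Let $\mu\in\Sigma\cap[\mu_0,M]$ and $d\in\sigma(D)$, and apply Step~2 with $r=d\mu$. The disc $|z-r|\leq\delta r$ is contained in $G$. On this disc $|\log(z/r)|\leq\log(4/3)$, and hence $|1/W|\leq e^{p/2}$. From
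$$
\Pi_{d,\mu}\varphi^0_\mu=\frac1{2\pi i}\int_{|z-r|=\delta r}\frac{1}{W(z)}(z-L_\mu)^{-1}f_\mu\,dz
$$
and \eqref{fsmall}, we deduce $\|\Pi_{d,\mu}\varphi^0_\mu\|\leq Ce^{Cr^\theta-p/2}$. Summing over $d$ gives
\begin{equation}\label{high}
\|\varphi^0_\mu\|\leq\exp\big((C-cK)\mu^\theta\big),\qquad\mu\in\Sigma,\ \mu\geq\mu_0.
\end{equation}
For $\mu>M$ this is trivially true, since $\varphi^0_\mu=0$.

\smallskip
\noindent\textbf{Step 4: the remaining eigenvalues.} If the proposition is false, then for every integer $K\geq1$ there are $M_K\geq1$ and $\varphi^{0,K}$ satisfying \eqref{bad}. Along a subsequence, $\varphi^{0,K}$ converges weakly in $L^2$. By \eqref{small}, the limit is annihilated by $R(z)$ for all $z\in(-1,0)$, so it is zero by Lemma~\ref{lemF}~a). Projections of finite rank turn weak convergence into strong convergence, hence $\sum_{\mu<\mu_0}\|\varphi^{0,K}_\mu\|^2\to0$. By \eqref{high}, \eqref{weyl} and dominated convergence, $\sum_{\mu\geq\mu_0}\|\varphi^{0,K}_\mu\|^2\to0$ as well. This contradicts $\|\varphi^{0,K}\|=1$.

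\smallskip
\noindent\textbf{Step 5: condition (A).} The whole boundary satisfies (W), and \eqref{F} for $\Gamma$ implies \eqref{F} for $\partial\Omega$. By Steps 1--4, \eqref{lowobs} holds for some $K$ with $\partial\Omega$ in place of $\Gamma$. Let $\|\varphi^0\|=1$. We apply Lemma~\ref{scalar}~c) to $g=B^\star D^\star\varphi(t)$, and then H\"older's inequality on $(0,t_0)$, where $t_0\leq K$. This gives
$$
1\leq CK\,e^{2KM^\theta+2\sqrt M}\Big(\int_0^{t_0}\|\Ob\varphi\|_\Gamma^2\,dt\Big)^\eta .
$$
Since $\theta>1/2$, inequality \eqref{lowobs} follows for $\Gamma$, with a larger $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{general}}\label{s33}

\subsubsection{Sufficient condition}

Assume \eqref{F}. Approximate controllability is given by Lemma~\ref{lemF}~b). We derive \eqref{obs} from Proposition~\ref{low} by the telescoping argument of \cite{Mil10}.

Let $T\in(0,1]$ and $K'\geq2K$, and define $M\geq1$ by $T=K'M^{\theta-1}$. Then
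$$
KM^{\theta-1}\leq T/2,\qquad MT=K'M^\theta\geq1,\qquad M^\theta=(K'/T)^\kappa .
$$
Write $\varphi=\varphi_\flat+\varphi_\sharp$, where $\varphi_\flat$ is the projection on $X_{[0,M]}$. By \eqref{weyl} and \eqref{basic},
$$
\|\varphi_\sharp(T)\|^2+\int_{T/2}^T\|\Ob\varphi_\sharp\|_\Gamma^2\,dt\leq C\sum_{\mu>M}\mu e^{-\beta\mu T}\|\varphi^0_\mu\|^2\leq CMe^{-\beta MT/2}\|\varphi^0\|^2 .
$$
We apply \eqref{lowobs} to the datum $\varphi_\flat(T/2)$ and use $\|\varphi_\flat(T)\|\leq\|\varphi_\flat(T/2)\|$. The result is
$$
\|\varphi(T)\|^2\leq2e^{2KM^\theta}\int_0^T\|\Ob\varphi\|_\Gamma^2\,dt+CMe^{(2K-\beta K'/2)M^\theta}\|\varphi^0\|^2,
$$
with $C$ independent of $K'$. Fix $K'$ so large that the last coefficient is at most $e^{-2KM^\theta}$ for all $M\geq1$. With $h(T):=\frac12\exp(-2K(K'/T)^\kappa)$ and $\varrho:=2^{-1/\kappa}$, we obtain
$$
h(T)\|\varphi(T)\|^2-h(\varrho T)\|\varphi(0)\|^2\leq\int_0^T\|\Ob\varphi\|_\Gamma^2\,dt,\qquad0<T\leq1 .
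$$
We use this on the intervals $(\varrho^{k+1}T,\varrho^kT)$, $k\geq0$, and add. The sum telescopes and gives
$$
h((1-\varrho)T)\,\|\varphi(T)\|^2\leq\int_0^T\|\Ob\varphi\|_\Gamma^2\,dt .
$$
Finally, $\|\nabla\varphi(T)\|\leq CT^{-1/2}\|\varphi(T/2)\|$ by \eqref{basic}. Hence \eqref{obs} holds with $C_T=\exp(CT^{-\kappa})$, which proves null controllability and \eqref{cost} for $T\leq1$. For $T>1$, extend the control by zero.

\subsubsection{Necessary condition}

If $\Phi\neq0$ violates \eqref{F}, then $\varphi(t)=e^{-\lambda t}\Phi$ satisfies $\Ob\varphi\equiv0$ and $\varphi(T)\neq0$. By Section~\ref{s21}, system \eqref{sys} is neither null nor approximately controllable. \hfill$\Box$

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}

By Proposition~\ref{spec}~a), condition \eqref{cond} is the test \eqref{F}. The assertions on the exceptional values of $\alpha$ are contained in items a) and c) of that proposition.

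In case a) of Theorem~\ref{main}, Proposition~\ref{spec}~b) gives $\gamma=1-1/n$ for odd $n\geq3$ and $\gamma=1-2/n$ for even $n\geq6$. Both exceed $1/2$, so Theorem~\ref{general}~i) applies. The exponent $\frac{3-2\gamma}{2\gamma-1}$ equals $\frac{n+2}{n-2}$ and $\frac{n+4}{n-4}$, respectively.

In case b) with $\alpha\neq0$, we always have $\gamma\geq1/2$, and Theorem~\ref{general}~ii) applies with any $\kappa>1$. For $\alpha=0$ we use Theorem~\ref{general}~iii).

Corollary~\ref{cor} follows from the last assertion of Proposition~\ref{spec}~b) and Theorem~\ref{general}~i). \hfill$\Box$

\section{Systems of even size with positive coupling}\label{s4}

When $n$ is even and $\alpha>0$, two branches lie on the real axis and \eqref{sep} fails. We exploit this through the condensation mechanism of \cite{ABGT14}.

\begin{proof}[Proof of Theorem~\ref{negative}]
Let $\mu_1<\mu_2<\cdots$ be the eigenvalues of the radial Dirichlet eigenfunctions $\phi_k$ of the ball (the even ones if $N=1$). The numbers $\sqrt{\mu_k}$ are the positive zeros of the Bessel function $J_{N/2-1}$, so $\mu_{k+1}-\mu_k=O(\sqrt{\mu_k})$. We normalize $\phi_k$ by $\partial_\nu\phi_k=1$ on $\partial\Omega$. Rellich's identity then gives $\|\phi_k\|^2=|\partial\Omega|/(2\mu_k)$.

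Let $\zeta:=\alpha^{1/n}>0$ and $s_k:=\zeta\mu_k^{-1/n}$. By \eqref{V}, for large $k$ the functions
$$
\Phi_k^\pm:=\frac{V(\pm s_k)}{d\pm s_k}\,\phi_k
$$
are eigenfunctions of $L^\star$, with eigenvalues $\lambda_k^\pm=d\mu_k\pm\zeta\mu_k^{1-1/n}\in(0,2d\mu_k)$, and $\Ob\Phi_k^\pm=1$. For $l>k$,
$$
\lambda_k^+-\lambda_l^-=(\zeta-\zeta_{k,l})\big(\mu_k^{1-1/n}+\mu_l^{1-1/n}\big),\qquad\zeta_{k,l}:=\frac{d(\mu_l-\mu_k)}{\mu_k^{1-1/n}+\mu_l^{1-1/n}} .
$$
Given $\zeta>0$, we can choose $l=l(k)$ with $\mu_l=\mu_k+(2\zeta/d)\mu_k^{1-1/n}+O(\sqrt{\mu_k})$. Since $n>2$, we have $\zeta_{k,l(k)}\to\zeta$. Consequently, for every $k_0$, the open set
$$
\bigcup_{l>k\geq k_0}\big\{\zeta>0:\ |\zeta-\zeta_{k,l}|<e^{-\mu_l^2}\big\}
$$
is dense in $(0,\infty)$. Intersect these sets over $k_0$, and remove the at most countably many $\zeta$ for which \eqref{F} fails (Proposition~\ref{spec}~a)). By Baire's theorem the result is a dense $G_\delta$ set, and so is its image under $\zeta\mapsto\alpha=\zeta^n$.

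For such an $\alpha$, the system is approximately controllable at every time by Lemma~\ref{lemF}~b). On the other hand, there are pairs $l>k$, with $k$ arbitrarily large, such that $|\lambda_k^+-\lambda_l^-|\leq2\mu_le^{-\mu_l^2}$. For $\varphi^0=\Phi_k^+-\Phi_l^-$ and $0\leq t\leq T$,
$$
|\Ob\varphi(t)|=\big|e^{-\lambda_k^+t}-e^{-\lambda_l^-t}\big|\leq2T\mu_le^{-\mu_l^2}.
$$
Since $\phi_k$ and $\phi_l$ are orthogonal,
$$
\|\varphi(T)\|\geq e^{-\lambda_k^+T}\|\Phi_k^+\|\geq c\,\mu_l^{-1/2}e^{-2d\mu_lT}.
$$
Letting $k\to\infty$, we see that \eqref{obs} fails for every $T>0$.
\end{proof}

\end{document}
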